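\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bp}{\mathcal{B}_p}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the validity of block correlation matrices with prescribed margins: group means, convex order and doubling measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlation matrices with constant within and between group correlations, when each group has a prescribed marginal distribution. If all margins are Gaussian, validity can be read on the covariance matrix of the group means, by a test that does not involve the group sizes. We determine the margins for which large sizes can be ignored in this way, whatever the margins of the other groups.

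Firstly, let $F$ be a distribution on $\R^d$ with a finite mean. We prove that there is an $n$ such that every distribution below $F$ in convex order is the law of an average of $n$ variables of law $F$, if and only if $F$ has compact convex support and is doubling on ellipsoids. This property was known for the uniform distribution on an interval. On the line, we find the smallest such $n$ up to an absolute constant factor.

Secondly, we deduce that a margin with finite positive variance has the above size-free property if and only if it is a doubling measure on a compact interval. Beta margins and some singular margins have it. The Gaussian margin loses it when a single binary variable is added to the model.
\end{abstract}

\section{Introduction}
Let a family of random variables be divided into $p$ groups $G_1,\dots,G_p$ of sizes $n_1,\dots,n_p$. We denote by $\Bp$ the set of symmetric matrices $A$ with unit diagonal and off-diagonal entries
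$$
A_{i,j}=\begin{cases} b_k & \text{if } i,j\in G_k,\\ c_{k,\ell} & \text{if } i\in G_k,\ j\in G_\ell,\ k\neq \ell,\end{cases}
$$
with parameters in $[-1,1]$. Let $\phi(A)$ be the $p\times p$ matrix of block averages. Roustant and Deville \cite{RD} showed that $A$ is positive semidefinite if and only if $\phi(A)$ is; see also \cite{HY,CCP,AH}. Hence, once $\phi(A)$ is known, the group sizes play no further role.

This settles the existence of a Gaussian vector with correlation matrix $A$. In many models, however, the variables are proportions, ranks or scores, and those of $G_k$ must have a given distribution $F_k$. We call $A$ \emph{valid} if it is the correlation matrix of a vector with these margins. Positivity is then no longer sufficient, even for uniform margins \cite{WWW,WZ}. Hofert and Koike \cite{HK} asked whether a block structure still reduces the dimension of the problem, and obtained a class of valid block matrices for uniform margins. The sizes may now matter: for a single group of symmetric Bernoulli variables, the answer depends on the parity of $n_1$ \cite{Pinelis}.

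Our question is the following: for which margins can validity be decided from $\phi(A)$ alone, as soon as the groups are large enough? It leads to a more basic one. The mean of $n$ arbitrarily dependent variables of law $F$ is dominated by $F$ in convex order. When is this the only constraint on its distribution?

The set of possible laws of a sum with given margins is a central object of risk aggregation \cite{BJW}. Convex order describes it in the limit $n\to\infty$ \cite{MW}. For finite $n$, Mao, Wang and Wang \cite{MWW} proved that the description is exact for the uniform distribution and $n\geq 3$. To our knowledge, this is the only nondegenerate case established so far. Inclusions of the same type arise in \cite{EL}, where they are seen to fail for laws bounded on one side only. The special case of a constant mean is known as complete mixability. It has been proved under shape conditions on a density, which may be symmetric and unimodal \cite{RU}, monotone \cite{WW}, concave \cite{PWW1} or bounded below \cite{PWW2}.

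We show that both questions have the same answer, which does not involve a density. It is the doubling condition, in the affine invariant form used in the regularity theory of the Monge--Amp\`ere equation \cite{Caf,JS}.

Section~\ref{sec:prel} introduces the objects that we need. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:cor} derives two explicit validity criteria. Three margins are compared in Section~\ref{sec:num}. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prel}
\subsection{Notations and basics}
All distributions are Borel probability measures on $\R^d$ with a finite mean.
\begin{itemize}
\item \emph{Restriction.} If $F(K)>0$, then $F_K$ denotes $F$ conditioned on $K$.
\item \emph{Convex order.} We write $H\cx F$ if $\int f\,dH\leq\int f\,dF$ for all convex $f$, and use the same symbol for a random variable of law $H$. By Strassen's theorem \cite{Str}, this holds if and only if there are $Y\sim H$ and $X\sim F$ with $\E[X\mid Y]=Y$. We put $\D_\infty(F)=\{H: H\cx F\}$.
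\item \emph{Group means.} $\D_n(F)$ is the set of laws of $\overline X=(X_1+\dots+X_n)/n$, where each $X_i$ has law $F$ and the dependence is arbitrary. It is weakly closed, because the joint laws with given margins form a weakly compact set. By Jensen's inequality, $\D_n(F)\subset\D_\infty(F)$.
\item \emph{Mixability.} $F$ is \emph{$n$-mixable} if $\D_n(F)$ contains the point mass at the mean of $F$.
\end{itemize}
Probability spaces are enlarged when necessary. For instance, a variable whose law is in $\D_n(F)$ can be written as $\overline X$, by drawing $(X_1,\dots,X_n)$ from its conditional law given the mean.

\subsection{The block average map and the validity domain}
In statements about correlations, the margins $F_1,\dots,F_p$ are distributions on $\R$ with mean $0$ and variance $1$. For $A\in\Bp$, define
$$
[\phi(A)]_{k,\ell}=\frac1{n_kn_\ell}\sum_{i\in G_k,\,j\in G_\ell}A_{i,j}.
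$$
The off-diagonal entries of $\phi(A)$ are the $c_{k,\ell}$, and its diagonal entries are
$$\alpha_k=\frac{1+(n_k-1)b_k}{n_k}.$$
For given sizes, $\phi$ is thus one-to-one on $\Bp$. So $A$ is valid if and only if $\phi(A)$ belongs to the \emph{validity domain} $\V(n_1,\dots,n_p)=\{\phi(A'): A'\in\Bp \text{ valid}\}$. We have
\begin{equation}\label{eq:V}
\V(n_1,\dots,n_p)=\big\{\cov(M_1,\dots,M_p):\ \text{the law of $M_k$ is in }\D_{n_k}(F_k)\text{ for all }k\big\}.
\end{equation}
Indeed, if $A$ is valid, then $\phi(A)$ is the covariance matrix of the group means. Conversely, write each $M_k$ as a mean of $n_k$ variables of law $F_k$, and apply an independent uniform permutation to each group. The means are unchanged, and the correlation matrix is now in $\Bp$. The set \eqref{eq:V} is compact, since products of two coordinates are uniformly integrable over the joint laws with the given margins.

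We say that a margin $F$ is \emph{size-free from $n_0$} if, when $F_1=F$, the domain $\V(n_1,\dots,n_p)$ is the same for all $n_1\geq n_0$. This is required for every choice of $p$, of $F_2,\dots,F_p$ and of $n_2,\dots,n_p$. The smallest such $n_0$ is the \emph{critical size} $n_*(F)$, with $n_*(F)=\infty$ if there is none.

\subsection{Doubling distributions}
A distribution $F$ on $\R^d$ is called \emph{doubling} in this paper if its support $\Omega$ is compact and convex, and if there is a constant $C$ such that
\begin{equation}\label{eq:doubling}
F(E)\leq C\,F(\tfrac12E)\qquad\text{for every ellipsoid $E$ centered in }\Omega .
\end{equation}
Here $\frac12E$ is $E$ shrunk by a factor $2$ about its center. For $d=1$, this is the usual doubling condition on a compact interval.

On the line we use another constant. If $F$ has no atom and its support $\Omega$ is a compact interval, let $m_{a,b}$ be the mean of $F_{[a,b]}$, and put
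$$
\kappa(F)=\sup_{[a,b]\subset\Omega,\ a<b}\ \frac{b-a}{\min(m_{a,b}-a,\ b-m_{a,b})}\ \in[2,\infty].
$$
For any other nondegenerate $F$, put $\kappa(F)=\infty$. This constant is invariant under affine maps. Here are some examples.
\begin{itemize}
\item A density on a compact interval with $\sup f\leq r\inf f$ has $\kappa\leq1+\sqrt r$.
\item All beta distributions are doubling. The density $ax^{a-1}$ on $(0,1)$ has $\kappa=1+\max(a,1/a)$.
\item The law of a number with independent ternary digits of probabilities $(\frac14,\frac12,\frac14)$ is singular. It is doubling, since adjacent triadic intervals of equal length have masses within a factor $2$.
\item The density proportional to $e^{-1/x}$ on $(0,1)$ is not doubling.
\item The uniform distribution on a convex body of $\R^d$ is doubling, with $C=2^d$.
\end{itemize}

\section{Main results}\label{sec:main}
\subsection{The distribution of a group mean}
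The first theorem identifies, in every dimension, the margins for which convex order is the only constraint on a group mean.

\begin{theorem}\label{thm:main}
For a distribution $F$ on $\R^d$ with a finite mean, the following are equivalent.
\begin{enumerate}
\item $\D_n(F)=\D_\infty(F)$ for some $n$.
\item $\D_n(F)=\D_\infty(F)$ for all sufficiently large $n$.
\item $F$ is doubling: its support is compact and convex, and \eqref{eq:doubling} holds.
\end{enumerate}
In that case, the equality holds beyond a size that depends only on $d$ and on the constant $C$ in \eqref{eq:doubling}.
\end{theorem}

On the line, the size is determined up to an absolute factor. We have not tried to optimize this factor.

\begin{theorem}\label{thm:line}
Let $F$ be a nondegenerate distribution on $\R$ with a finite mean. Then
$$
n\geq4000\,\kappa(F)\quad\Longrightarrow\quad\D_n(F)=\D_\infty(F)\quad\Longrightarrow\quad n\geq\kappa(F).
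$$
In particular, $F$ is doubling if and only if $\kappa(F)<\infty$.
\end{theorem}

\subsection{Validity of elements of $\Bp$}
A correlation matrix records only second moments, so one could expect it to be size-free under a weaker condition. This is not the case.

\begin{theorem}\label{thm:block}
Consider margins with mean $0$ and variance $1$.
\begin{enumerate}
\item Suppose that $F_1,\dots,F_p$ are doubling and that $n_k\geq4000\,\kappa(F_k)$ for all $k$. Then $A\in\Bp$ is valid if and only if $\phi(A)$ is the covariance matrix of a vector $(M_1,\dots,M_p)$ with $M_k\cx F_k$ for all $k$.
\item A margin $F$ is size-free from some $n_0$ if and only if it is doubling, and
$$\kappa(F)\leq n_*(F)\leq\lceil4000\,\kappa(F)\rceil .$$
The lower bound is already forced by the models made of one group with margin $F$ and one additional variable taking three values.
\end{enumerate}
\end{theorem}

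The criterion in Statement 1 is a problem in dimension $p$ in which the sizes do not appear. In general it is not an eigenvalue test. The necessity in Statement 2 uses the freedom to choose the other margins: among models whose margins are all Gaussian, the domain is the same for all sizes $n_k\geq2$ \cite{RD}.

\section{Corollaries}\label{sec:cor}
We make the criterion explicit in two cases. In the first one, a group is observed together with a categorical variable with two levels. Positivity and the pairwise bounds are then sufficient.

\begin{corollary}[One group and a binary variable]\label{cor:binary}
Let $F_1$ be doubling, $n_1\geq4000\,\kappa(F_1)$, $n_2=1$, and let $F_2$ be a two-point distribution. Let $[c_-,c_+]$ be the range of the correlation of a pair with margins $F_1,F_2$. Then, for $A\in\mathcal B_2$,
$$A\text{ is valid}\iff c_{1,2}^2\leq\alpha_1\quad\text{and}\quad c_-\leq c_{1,2}\leq c_+.$$
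\end{corollary}

The second case is that of a common between group correlation $c$, for which the Gaussian range of $c$ is computed in \cite{RD}. The nonnegative part of this range carries over to doubling margins, however skewed, and for any number of groups.

\begin{corollary}[Common between group correlation]\label{cor:iso}
Let all groups have the same doubling margin $F$ and sizes at least $4000\,\kappa(F)$. Let $p\geq 2$, and let $A\in\Bp$ satisfy $c_{k,\ell}=c\geq0$ for all $k\neq\ell$. Then
$$A\text{ is valid}\iff\phi(A)\succeq0.$$
\end{corollary}

\section{A numerical application}\label{sec:num}
Take a group of size $n$ and a binary variable with equally likely levels. The region of Corollary~\ref{cor:binary} has a corner at $(c_{1,2},\alpha_1)=(c_+,c_+^2)$. At this point, the binary variable indicates on which side of the median every member of the group lies, and it determines the group mean. So the corner is valid exactly when both halves of the margin are $n$-mixable.

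By \cite{WW}, a monotone density with support $[a,b]$ is $n$-mixable if and only if its mean is at distance at least $(b-a)/n$ from both endpoints. The half-normal law is never $n$-mixable, since nonnegative variables with a constant sum are bounded. This gives the following table, where margins are given before standardization.

\begin{center}
\begin{tabular}{lcccc}
\hline
Margin & $\kappa$ & $c_+$ & $c_+^2$ & Corner valid for\\
\hline
Uniform & $2$ & $0.866$ & $0.750$ & $n\geq2$\\
Density $3x^2$ on $(0,1)$ & $4$ & $0.799$ & $0.638$ & $n\geq4$\\
Gaussian & $\infty$ & $0.798$ & $0.637$ & no $n$\\
\hline
\end{tabular}
\end{center}

The last two margins have almost the same pairwise bounds. For the density $3x^2$, the whole region is valid when $n$ is large enough. For the Gaussian margin, compactness of $\V(n,1)$ shows that a neighborhood of the corner is invalid at every size. This neighborhood contains positive definite matrices that satisfy the pairwise bounds strictly.

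\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main} and related material}
The main step is a construction of variables with a constant sum. Each variable is localized in smaller and smaller cells. The variables form two teams, and the rounding error made by one team is cancelled by reweighting the laws of the other. The use of randomly reweighted measures is inspired by stochastic localization \cite{Eldan}, and the rounding is that of balanced sampling \cite{DT}.

A \emph{tree} for a distribution $\mu$ is a sequence of partitions $\mathcal P_0,\mathcal P_1,\dots$ of a set of full measure into Borel cells of positive mass. The partition $\mathcal P_0$ has one cell, and each cell of $\mathcal P_j$ is the union of two cells of $\mathcal P_{j+1}$, its children. We write $\osc_Q\,h=\sup_{x,y\in Q}|h(x)-h(y)|$ and $\nu(h)=\int h\,d\nu$.

\begin{lemma}\label{lem:mix}
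Let $\mu$ be a distribution on $\R^d$ with a tree whose cells of level $j$ have diameter at most $\ell_j$, where $\ell_j\downarrow0$ and $0<\ell_j\leq2\ell_{j+1}$. Suppose that there are $L>0$ and Borel maps $h_Q:Q\to\R^d$, one for each cell, with the following properties.
\begin{enumerate}
\item[(a)] For $Q\in\mathcal P_j$ and every probability measure $\nu\geq\frac12\mu_Q$ on $Q$, the matrix
$$\Gamma_Q(\nu)=\int x\,\big(h_Q(x)-\nu(h_Q)\big)^\top d\nu(x)$$
is symmetric, and $\Gamma_Q(\nu)\succeq\ell_jI_d$.
\item[(b)] For every cell $Q'$, we have $\sum_{Q\supseteq Q'}\osc_{Q'}\,h_Q\leq L$.
\end{enumerate}
Then $\mu$ is $n$-mixable whenever $\lfloor n/2\rfloor\geq6dL$.
\end{lemma}

\begin{proof}
We construct a random sequence of states, with finitely many possible states at each step. A state gives each index $i\leq n$ a cell $Q_i$ and a probability measure $\nu_i$ on $Q_i$. Initially $\nu_i=\mu$. Let $m$ be the mean of $\mu$. We maintain three properties.
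\begin{enumerate}
\item[(i)] $\E\nu_i=\mu$ for each $i$.
\item[(ii)] The means of $\nu_1,\dots,\nu_n$ add up to $nm$.
\item[(iii)] The density $d\nu_i/d\mu_{Q_i}$ is proportional to a product of factors $1-v^\top(h_Q-a)$, with at most one factor for each cell $Q\supseteq Q_i$. In each factor, $|v|\leq1/(3L)$ and $a$ is in the closed convex hull of $h_Q(Q)$.
\end{enumerate}
By (b), we have $|h_Q-a|\leq L$, so each factor in (iii) lies in $[\frac23,\frac43]$. Its logarithm oscillates on $Q_i$ by at most $\osc_{Q_i}h_Q/(2L)$. By (b) again, the logarithm of the density oscillates by at most $\frac12$. Hence (iii) implies
\begin{equation}\label{eq:lower}
\nu_i\geq e^{-1/2}\mu_{Q_i}\geq\tfrac12\mu_{Q_i}.
\end{equation}

Divide the indices into two teams, each of size at least $\lfloor n/2\rfloor$. At the start of round $j$, all cells are in $\mathcal P_j$. In a first step, team 1 moves to level $j+1$ and team 2 compensates. In a second step, team 2 moves to level $j+1$ and team 1 compensates. We describe a step with moving team $S$ and compensating team $S'$, conditionally on the past.

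\medskip\noindent\emph{Moving.}
For $i\in S$, let $Q_i^0,Q_i^1$ be the children of $Q_i$, and $\pi_i=\nu_i(Q_i^1)$. Let $u_i$ be the mean of $(\nu_i)_{Q_i^1}$ minus the mean of $(\nu_i)_{Q_i^0}$, so that $|u_i|\leq\ell_j$. The point $\pi$ belongs to the polytope
$$\Big\{y\in[0,1]^S:\ \sum_{i\in S}(y_i-\pi_i)u_i=0\Big\}.$$
A vertex of this polytope has at most $d$ coordinates in $(0,1)$, since the corresponding $u_i$ must be linearly independent. Choose a random vertex $y$ with expectation $\pi$, and then Bernoulli variables $\varepsilon_i$ with parameters $y_i$. Replace $Q_i$ by $Q_i^{\varepsilon_i}$, and condition $\nu_i$ on this cell.

As $\E\varepsilon_i=\pi_i$, the expectation of $\nu_i$ is preserved, and so is (iii). The sum of the means changes by
$$\xi=\sum_{i\in S}(\varepsilon_i-\pi_i)u_i=\sum_{i\in S}(\varepsilon_i-y_i)u_i,\qquad\text{with}\quad\E\xi=0,\quad|\xi|\leq d\ell_j.$$

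\medskip\noindent\emph{Compensating.}
Let $\Gamma=\sum_{i\in S'}\Gamma_{Q_i}(\nu_i)$. This matrix is determined before the move. The cells of $S'$ have level $j$ or $j+1$, so (a) and \eqref{eq:lower} give $\Gamma\succeq\lfloor n/2\rfloor\ell_{j+1}I_d$. Thus $v=\Gamma^{-1}\xi$ satisfies
$$\E v=0,\qquad|v|\leq\frac{2d}{\lfloor n/2\rfloor}\leq\frac1{3L}.$$
For $i\in S'$, replace $\nu_i$ by
$$\big[1-v^\top\big(h_{Q_i}-\nu_i(h_{Q_i})\big)\big]\,\nu_i .$$
This is a probability measure with expectation $\nu_i$, and its mean is shifted by $-\Gamma_{Q_i}(\nu_i)v$. The shifts add up to $-\xi$. Hence (i) and (ii) hold after the step. Each index compensates at most once at each level, so (iii) holds too.

\medskip
After $j$ rounds, draw $X_i$ from $\nu_i$. By (i), $X_i$ has law $\mu$. It lies within $\ell_j$ of the mean of $\nu_i$, so $|\overline X-m|\leq\ell_j$ by (ii). Since $\D_n(\mu)$ is closed, it contains the point mass at $m$.
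\end{proof}

The next lemma passes from constant means to arbitrary ones. Call \emph{concave reweighting} of $F$ a probability measure proportional to $g_+F$, where $g:\R^d\to\R$ is concave and $g_+=\max(g,0)$. Such weights will come from a quadratic penalty, a device familiar in optimal transport \cite{BSR}.

\begin{lemma}\label{lem:concave}
If $F$ has compact support and all its concave reweightings are $n$-mixable, then $\D_n(F)=\D_\infty(F)$.
\end{lemma}

\begin{proof}
Let $H\cx F$. Conditional expectations on finite partitions approximate $H$ by finitely supported laws that are still dominated by $F$. As $\D_n(F)$ is closed, we may assume $H=\sum_{k=1}^rw_k\delta_{y_k}$, with distinct $y_k$ and $w_k>0$.

Let $\Delta$ be the probability simplex of $\R^r$, and write $\hat x=(1,x)$. For $\rho\in L^2(F;\R^r)$ with values in $\Delta$, put
$$e_k(\rho)=\int\hat x\,\rho_k(x)\,dF(x)-w_k\hat y_k .$$
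If $(X,Y)$ is given by Strassen's theorem, then $\rho_k(x)=\PP(Y=y_k\mid X=x)$ makes all the $e_k$ vanish. For $\epsilon>0$, let now $\rho$ minimize
$$\sum_k|e_k(\rho)|^2+\epsilon\int|\rho|^2dF$$
over the $\Delta$-valued maps. The minimizer exists, as the functional is continuous and strongly convex on a closed convex set. The previous choice shows that $\sum_k|e_k(\rho)|^2\leq\epsilon$.

Define the affine functions $z_k(x)=-e_k(\rho)^\top\hat x/\epsilon$. The optimality condition reads $\int(\rho-z)^\top(\rho'-\rho)\,dF\geq0$ for all $\Delta$-valued $\rho'$. So $\rho(x)$ is the Euclidean projection of $z(x)$ on $\Delta$, for $F$-almost all $x$. This projection is $\rho_k=(z_k-\theta)_+$, where $\theta$ solves $\sum_k(z_k-\theta)_+=1$, that is,
$$\theta(x)=\max_{\emptyset\neq S\subset\{1,\dots,r\}}\frac{\sum_{k\in S}z_k(x)-1}{|S|}.$$
The function $\theta$ is convex. Therefore each nonzero measure $\rho_kF$ is, after normalization, a concave reweighting of $F$.

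Choose $k$ with probability $\int\rho_k\,dF$. Then draw $n$ variables with law proportional to $\rho_kF$ and with constant sum. Each has unconditional law $\sum_k\rho_kF=F$. Given $k$, their average is $\int x\rho_k\,dF/\int\rho_k\,dF$. As $\epsilon\to0$ we have $e_k(\rho)\to0$, so the law of the average tends to $H$.
\end{proof}

Concave densities on an interval are $n$-mixable for $n\geq3$ \cite{PWW1}, so Lemma~\ref{lem:concave} also gives a short proof of the theorem of \cite{MWW}.

The converse statements rest on the following lemma.

\begin{lemma}\label{lem:nec}
Let $F$ be a nondegenerate distribution on $\R$ with quantile function $q$. Suppose that for all $0<s<t<1$ there are $X_1,\dots,X_n$ of law $F$ and a partition into events $B_1,B_2,B_3$ of probabilities $s$, $t-s$, $1-t$, on which $\overline X$ equals the average of $q$ over $(0,s)$, $(s,t)$, $(t,1)$ respectively. Then $\kappa(F)\leq n$. The hypothesis holds if $\D_n(F)=\D_\infty(F)$.
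\end{lemma}

\begin{proof}
The last assertion holds because the required law of $\overline X$ is that of a conditional expectation of $q(U)$, with $U$ uniform on $(0,1)$.

If $X\sim F$ and $\PP(B)=1-t$, then $\E[(X-q(t))1_B]\leq\E(X-q(t))_+$, which means that
\begin{equation}\label{eq:tail}
\E[X1_B]\leq\int_t^1q .
\end{equation}
Equality forces $\{X>q(t)\}\subset B\subset\{X\geq q(t)\}$ almost surely. The law of $X$ given $B$ is then that of $q(U)$ given $U>t$. By hypothesis, equality holds on average over $i$, and hence for each $X_i$, both for $B_3$ at level $t$ and for $B_2\cup B_3$ at level $s$. Subtracting, we find that given $B_2$, each $X_i$ has the law of $q(U)$ given $s<U<t$.

Let $m$ be the mean of this law, and let $a=q(s+)$ and $b=q(t-)$ be the ends of its support. On $B_2$ we have $X_1+(n-1)a\leq nm\leq X_1+(n-1)b$. Thus
\begin{equation}\label{eq:meancond}
\min(m-a,\ b-m)\geq(b-a)/n .
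\end{equation}
We apply \eqref{eq:meancond} three times.
\begin{itemize}
\item Let $t\to1$ with $s$ fixed, or $s\to0$ with $t$ fixed. Then $m$ stays bounded, so $q$ is bounded.
\item If $q$ had a jump at $u$, take $(s,t)=(u-\epsilon,u+\epsilon^2)$. Then $m-a\to0$ while $b-a$ tends to the jump. So $q$ is continuous.
\item Suppose that $q$ is constant on some interval. As $F$ is nondegenerate, a maximal such interval has an endpoint $u\in(0,1)$, say its right one. Take $s<u$ in the interval, and $t=u+\epsilon$. Then $b>a$ and $m-a\leq\epsilon(b-a)/(t-s)$, which is impossible for small $\epsilon$.
\end{itemize}
Hence $F$ has no atom and its support is a compact interval. Now \eqref{eq:meancond}, extended to the endpoints by continuity, says that $\kappa(F)\leq n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly 2 implies 1.

\medskip\noindent\emph{3 implies 2.}
A point mass is a trivial case. Otherwise, passing to the affine hull, we may assume that $\Omega$ has nonempty interior. By Lemma~\ref{lem:concave}, it suffices to apply Lemma~\ref{lem:mix} to each concave reweighting $\mu\propto g_+F$, with $L$ depending only on $d$ and $C$.

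The closure $K$ of $\Omega\cap\{g>0\}$ is a convex body which carries $\mu$. We have $g\geq0$ on $K$ and $g>0$ in its interior. Mixability and \eqref{eq:doubling} are affine invariant, so by John's ellipsoid theorem we may assume $B(0,1)\subset K\subset B(0,d)$. The gauge $\|x\|_K$ and the norm $\|x\|_\infty$ are then $1$-Lipschitz and at least $|x|/d$. Hence the radial map $x\mapsto x\|x\|_\infty/\|x\|_K$ is a bi-Lipschitz bijection of $\R^d$, with constants depending only on $d$. It sends $[-1,1]^d$ onto $K$.

Halve the cube repeatedly, taking the coordinates in cyclic order, and carry the partitions over to $K$. We obtain a tree with $\ell_j=\ell_02^{-j/d}$, in which every cell $Q\in\mathcal P_j$ has diameter at most $\ell_j$ and contains a closed ball $B(z,4\gamma\ell_j)$. Here $\ell_0$ and $\gamma\in(0,1)$ depend only on $d$. In particular $\mu(Q)>0$.

Let $x\in B(z,3\gamma\ell_j)$ and $y\in Q$, with $y\neq x$. The point $x'=x+\gamma\ell_j(x-y)/|x-y|$ lies in $Q$, and $x=\lambda y+(1-\lambda)x'$ with $\lambda=\gamma\ell_j/|x'-y|\geq\gamma$. By concavity,
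\begin{equation}\label{eq:g}
g(x)\geq\gamma\sup_Qg\qquad\text{for }x\in B(z,3\gamma\ell_j).
\end{equation}
Consider any hyperplane, with unit normal $u$. One of the two balls $B(z\pm2\gamma\ell_ju,\gamma\ell_j)$, say $B'$, is at distance at least $\gamma\ell_j$ from it. The concentric ball of radius $\ell_j$ contains $Q$, so $F(Q)\leq C^NF(B')$ with $N=\lceil\log_2(1/\gamma)\rceil$. With \eqref{eq:g}, this gives $\mu_Q(B')\geq\gamma C^{-N}$. Setting $\eta=\gamma^3C^{-N}$, we get
$$\int(u^\top x-t)^2\,d\mu_Q(x)\geq\eta\ell_j^2\qquad\text{for all }|u|=1,\ t\in\R .$$
So every probability measure $\nu\geq\frac12\mu_Q$ on $Q$ has covariance matrix at least $\frac12\eta\ell_j^2I_d$. The maps $h_Q(x)=2x/(\eta\ell_j)$ therefore satisfy (a). They satisfy (b) with $L=2/(\eta(1-2^{-1/d}))$, by summing a geometric series.

\medskip\noindent\emph{1 implies 3.}
Assume $\D_n(F)=\D_\infty(F)$. We first show that this equality passes to convex restrictions and to projections.

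Let $K$ be closed and convex, with $w=F(K)>0$, and let $H\cx F_K$. Testing with the convex function $f=\mathrm{dist}(\cdot,K)$ shows that $H$ is carried by $K$. The law $wH+F(\cdot\setminus K)$ is dominated by $F$, so it is the law of some $\overline X$. Then $\E f(\overline X)=\int f\,dF$, and so $f(\overline X)=\frac1n\sum_if(X_i)$ almost surely. Hence $\overline X\in K$ implies $X_i\in K$. Both events have probability $w$, so they coincide almost surely. Conditioning on them gives $H\in\D_n(F_K)$.

Next, let $X\sim F$ and $u\in\R^d$, and let $H$ be dominated by the law of $u^\top X$. Take $Y\sim H$ with $\E[u^\top X\mid Y]=Y$. The vector $\E[X\mid Y]$ is dominated by $F$, so it has the law of some $\overline X$. Then $u^\top\overline X\sim H$.

Lemma~\ref{lem:nec} now gives the following fact.
\begin{quote}
$(*)$ For every closed convex $K$ with $F(K)>0$, each one-dimensional projection of $F_K$ is a point mass or satisfies $\kappa\leq n$.
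\end{quote}
With $K=\R^d$, it shows that $\Omega$ is compact. Suppose that a segment joining two points of $\Omega$ left $\Omega$. Take for $K$ a thin closed convex neighborhood of the segment, and project on its direction. The support of the projection has a gap, which contradicts $(*)$. So $\Omega$ is convex.

It remains to prove \eqref{eq:doubling}. Let $\nu$ be a law on $\R$ with $\kappa(\nu)\leq n$, and let $I$ be an interval in its support. Remove from one end of $I$ a piece of length at most $|I|/(2n)$, leaving $I'$. The distance from that end to the mean of $\nu_I$ is at least $|I|/n$, and at most $|I|/(2n)+|I|\nu_I(I')$. So $\nu(I')\geq\nu(I)/(2n)$. Put $r=1/(2\sqrt d)$. By iteration, there is $\beta=\beta(n,d)>0$ such that $\nu(J)\geq\beta\nu(I)$ for every interval $J\subset I$ with $|J|\geq r|I|$.

Given an ellipsoid $E$ centered in $\Omega$, choose affine coordinates in which it is the closed unit ball. Put $K_0=E$ and $K_i=K_{i-1}\cap\{|x_i|\leq r\}$. The origin is in $\Omega$ and is interior to each $K_i$. So the $i$-th projection of $F_{K_{i-1}}$ has as support either $\{0\}$ or an interval $I\subset[-1,1]$ containing $0$. Taking $J=rI$, we get $F(K_i)\geq\beta F(K_{i-1})$. Since $K_d\subset\frac12E$, we conclude that $F(\frac12E)\geq\beta^dF(E)$.
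\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}}
To obtain a bound that is linear in $\kappa$, we replace the linear maps $h_Q$ by step functions.

\begin{lemma}\label{lem:line}
A distribution $\mu$ on $\R$ with $\kappa=\kappa(\mu)<\infty$ is $n$-mixable whenever $\lfloor n/2\rfloor\geq768\,\kappa$.
\end{lemma}

\begin{proof}
We may assume that the support is $[0,1]$. Use the tree of dyadic intervals, open on the left and closed on the right, with $\ell_j=2^{-j}$. For a cell $I$, let $m_I$ be the mean of $\mu_I$, and put
$$\tau_I(s)=\int_{x>s}(x-m_I)\,d\mu_I(x),\qquad T_I=\int(x-m_I)_+\,d\mu_I=\int(m_I-x)_+\,d\mu_I .$$
The function $\tau_I$ is continuous and vanishes at the ends of $I$. It increases up to its maximum $T_I$ at $m_I$, and then decreases. Let $t$ be the median of $\mu_I$. Applying the definition of $\kappa$ on each side of $t$, we get
\begin{equation}\label{eq:T}
T_I=\frac12\int|x-m_I|\,d\mu_I\geq\frac12\int|x-t|\,d\mu_I\geq\frac{|I|}{4\kappa}.
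\end{equation}
The set $S_I=\{\tau_I\geq T_I/2\}$ is an interval with $m_I$ in its interior. Let $s_I$ be a dyadic rational of $S_I$ with the smallest possible denominator, and define
$$h_I(x)=\frac{8|I|}{T_I}\,1_{x>s_I}.$$
If $\nu\geq\frac12\mu_I$ is a probability measure on $I$, then
$$\Gamma_I(\nu)=\frac{8|I|}{T_I}\iint_{y\leq s_I<x}(x-y)\,d\nu(x)\,d\nu(y)\geq\frac{8|I|}{T_I}\cdot\frac{\tau_I(s_I)}4\geq|I| .$$
This is condition (a) of Lemma~\ref{lem:mix}.

For condition (b), we claim that
\begin{equation}\label{eq:nested}
T_J\geq T_I/2\qquad\text{if the cell $J\subset I$ has $s_I$ in its interior.}
\end{equation}
Indeed, the endpoints of $J$ have smaller denominators than $s_I$, so they are not in $S_I$. Hence $m_I\in J$, and $\tau_I<T_I/2$ at both endpoints of $J$. It follows that
$$\int_J(x-m_I)_+\,d\mu_I\geq T_I/2\qquad\text{and}\qquad\int_J(m_I-x)_+\,d\mu_I\geq T_I/2 .$$
Since $\mu_J\geq\mu_I$ on $J$, the first inequality gives \eqref{eq:nested} when $m_J\leq m_I$, and the second gives it when $m_J\geq m_I$.

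Now fix a cell $J$. A cell $I\supseteq J$ contributes to the sum in (b) only if $s_I$ is interior to $J$. If there are such cells, let $I_0$ be the largest. Each of them has $s_{I_0}$ in its interior, so $T_I\geq|I_0|/(8\kappa)$ by \eqref{eq:nested} and \eqref{eq:T}. Their lengths add up to at most $2|I_0|$. Therefore
$$\sum_{I\supseteq J}\osc_J\,h_I\leq8\cdot2|I_0|\cdot\frac{8\kappa}{|I_0|}=128\,\kappa .$$
Lemma~\ref{lem:mix} applies with $d=1$ and $L=128\,\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
The second implication is Lemma~\ref{lem:nec}. For the first, let $\kappa=\kappa(F)<\infty$, and let $\mu\propto g_+F$ be a concave reweighting. It has no atom, and its support is a compact interval. We show that $\kappa(\mu)\leq2\kappa$.

Let $[a,b]$ be contained in this support. As $g$ is concave and nonnegative there, $g(x)/(b-x)$ is nondecreasing on $[a,b)$. Hence the mean of $\mu_{[a,b]}$ is at least that of the law proportional to $(b-x)F_{[a,b]}$. By Fubini's theorem, the definition of $\kappa$, and the monotonicity of $s\mapsto F([a,s])$,
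\begin{align*}
\int_a^b(x-a)(b-x)\,dF(x)&=\int_a^b\!\!\int_a^s(x-a)\,dF(x)\,ds\ \geq\ \frac1\kappa\int_a^b(s-a)F([a,s])\,ds\\
&\geq\frac{b-a}{2\kappa}\int_a^bF([a,s])\,ds\ =\ \frac{b-a}{2\kappa}\int_a^b(b-x)\,dF(x).
\end{align*}
So the mean of $\mu_{[a,b]}$ is at least $a+(b-a)/(2\kappa)$. The other endpoint is treated symmetrically, and $\kappa(\mu)\leq2\kappa$.

If $n\geq4000\,\kappa$, then $\lfloor n/2\rfloor\geq1536\,\kappa$. Lemmas~\ref{lem:line} and~\ref{lem:concave} give $\D_n(F)=\D_\infty(F)$. The last assertion of the theorem now follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}
\begin{proof}
Statement 1 and the upper bound on $n_*(F)$ follow from \eqref{eq:V} and Theorem~\ref{thm:line}. It remains to prove the lower bound. Suppose that, for $F_1=F$ and every three-point margin $F_2$, the domain $\V(n,1)$ is the same for all $n\geq n_0$. We check the hypothesis of Lemma~\ref{lem:nec} with $n=n_0$.

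Fix $0<s<t<1$, and let $U$ be uniform on $(0,1)$. Let $Y$ be the standardized version of $1_{U>s}+1_{U>t}$, and take its law as $F_2$. Write $\E[q(U)\mid Y]=\zeta(Y)$. Given $Y$, draw $n$ independent variables from the conditional law of $q(U)$. They have margin $F$, and their mean tends to $\zeta(Y)$ in $L^2$ as $n\to\infty$. Since $\V(n,1)=\V(n_0,1)$ is closed, it contains the covariance matrix of $(\zeta(Y),Y)$. So there are $X_1,\dots,X_{n_0}$ of law $F$ and $Y'\sim F_2$ with
$$\E[\overline XY']=\E[q(U)Y],\qquad\var(\overline X)=\var(\zeta(Y)).$$
Let $B_1,B_2,B_3$ be the level sets of $Y'$, in increasing order. As $F$ is centered, the first equality reads
$$\E[\overline X1_{B_2\cup B_3}]+\E[\overline X1_{B_3}]=\int_s^1q+\int_t^1q .$$
By \eqref{eq:tail}, it holds term by term. Together with $\E\overline X=0$, this gives $\E[\overline X\mid Y']=\zeta(Y')$. The equality of variances then forces $\overline X=\zeta(Y')$ almost surely. Lemma~\ref{lem:nec} yields $\kappa(F)\leq n_0$, and $F$ is doubling by Theorem~\ref{thm:line}.
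\end{proof}

\subsection{Proof of corollaries}
In both corollaries the conditions are clearly necessary. By \eqref{eq:V} and Theorem~\ref{thm:line}, it suffices to find group means that are dominated in convex order and have covariance matrix $\phi(A)$.

We use one observation. If $Z\cx F$, its variance can be raised to any value in $[\var(Z),1]$, keeping the domination and the covariances with the other variables. To do so, draw $X\sim F$ with $\E[X\mid Z]=Z$, independently of the other variables given $Z$. Then replace $Z$ by $X$ on an independent event of suitable probability.

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Take a pair $(X,Y)$ with margins $F_1,F_2$ and correlation $c_{1,2}$. As $Y$ takes two values, $Z=\E[X\mid Y]$ equals $c_{1,2}Y$. Thus $Z\cx F_1$, $\cov(Z,Y)=c_{1,2}$ and $\var(Z)=c_{1,2}^2\leq\alpha_1$. Raise this variance to $\alpha_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
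Assume $\phi(A)\succeq0$, and number the groups so that $\alpha_1$ is the smallest diagonal entry. Let $X_0,\dots,X_p$ be independent with law $F$.

Suppose first that $c\leq\alpha_1$. With probability $c$, put $M_k=X_0$ for all $k$. Otherwise, put $M_k=X_k\sqrt{(\alpha_k-c)/(1-c)}$ for all $k$. Then $M_k\cx F$, and the covariance matrix is $\phi(A)$.

Suppose now that $c>\alpha_1$. Since $c^2\leq\alpha_1\alpha_k$, we have $\alpha_k>c$ for $k\geq2$. Construct $M_2,\dots,M_p$ as above, and put
$$T=\sum_{k\geq2}\frac1{\alpha_k-c},\qquad w_k=\frac{c}{(\alpha_k-c)(1+cT)},\qquad Z=\sum_{k\geq2}w_kM_k .$$
The weights are positive, with sum $w=cT/(1+cT)<1$. So $Z$ is a convex combination of $0,M_2,\dots,M_p$, and $Z\cx F$. Moreover $\cov(Z,M_k)=w_k(\alpha_k-c)+cw=c$, and $\var(Z)=cw$. Evaluating the quadratic form of $\phi(A)$ at $(1,-w_2,\dots,-w_p)$ gives $cw\leq\alpha_1$. Raising the variance of $Z$ to $\alpha_1$ provides $M_1$.
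\end{proof}

\end{document}
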